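# Degenerate Sharp-Interface Limits of an Optimal Control Problem Governed by Phase-Field Fracture

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the limit $\varepsilon\to0$ of a tracking problem in which boundary forces control a time-discrete phase-field fracture model with length scale $\varepsilon$ and residual stiffness $\kappa$. The body is an initially intact, isotropic elastic square, clamped on one side and controlled on the other three. The two usual formulations degenerate in opposite ways. If the states are global energy minimizers and $\kappa=o(\varepsilon)$, the optimal value tends to the cost of applying no force. If the states only solve the Euler–Lagrange equations, then from the second load step on every sequence of $L^2$ targets is approximated with forces that tend to zero. This second result assumes $\varepsilon^3|\log\varepsilon|^2\ll\kappa=O(\varepsilon^2)$, with irreversibility either exact or penalized with a parameter $\gamma\ge\varepsilon^{-6}$.

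**Key words.** optimal control, phase-field fracture, sharp-interface limit, critical points, irreversibility

**AMS subject classifications.** 49J45, 49J21, 74R10

## 1. Introduction

This paper determines, in a model geometry, what happens to the optimal control of phase-field fracture when the regularization length tends to zero. The control problem is due to Neitzel, Wick and Wollner [16], who chose a phase-field model because it leaves the crack path free. They gave two formulations. In $(\mathrm P^\gamma)$ the state minimizes the energy in each load step. In $(\mathrm{NLP}^\gamma)$, on which their analysis and computations are based, it solves the Euler–Lagrange equations. They left open whether the two have the same solutions.

Later work treats the limit of the irreversibility penalty [17], second-order conditions [11] and space-time algorithms [13], always for fixed $\varepsilon$. Since $\varepsilon$ is a regularization parameter, one would expect the control problems to approach a problem for sharp cracks. We know of no earlier analysis of this limit.

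For the forward problem with prescribed displacements, globally minimizing evolutions converge to Griffith evolutions; see [10] for antiplane shear and [20] for plane elasticity. Under prescribed forces the Griffith energy is in general unbounded below [3, 15]. Convergence of critical points is known in one dimension [9], also with an obstacle [18]. For scalar displacements in higher dimensions, it has been proved assuming convergence of the energy or of its phase-field part [1, 2]. An optimizer, however, may use any critical point, whether or not its energy converges.

We show that both formulations degenerate on an initially intact square.

- If $\kappa=o(\varepsilon)$, the control in $(\mathrm P^\gamma)$ loses all influence on the displacement (Theorem 3.1).
- If $\varepsilon^3|\log\varepsilon|^2\ll\kappa=O(\varepsilon^2)$ and $\varepsilon^{-6}\le\gamma\le\infty$, then after one load step the state equation in $(\mathrm{NLP}^\gamma)$ imposes no restriction on the limiting displacement, even for vanishing forces (Theorem 3.2). The choice $\kappa=\varepsilon^2$ is included.

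When the first target is zero, the two optimal values in the second regime therefore tend to the two extremes $\frac12\sum_i\|u_d^i\|^2$ and $0$.

The mechanism behind the second result is as follows. A small force supports an equilibrium whose phase field almost vanishes on many parallel lines. These lines carry nearly the full fracture energy, but they still transmit small forces. Irreversibility fixes them in place. In later steps they anchor nested U-shaped cracks, which cut the body into pieces. Each piece is connected to the controlled boundary by thin legs and can be moved almost for free.

Three ingredients come from earlier work. The first-step profile belongs to the family of one-dimensional critical points studied by Francfort, Le and Serfaty [9]. The opening energy of order $\sqrt{\kappa/\varepsilon}$ is the one identified in [7, 8]. The method of obtaining critical points from a constraint that turns out to be inactive is that of Kohn and Sternberg [14].

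Section 2 introduces the model, and Section 3 states the results. Section 4 treats $(\mathrm P^\gamma)$. Section 5 constructs the first load step for $(\mathrm{NLP}^\gamma)$, Section 6 proves the stability of the crack patterns, and Section 7 completes the proof. Section 8 discusses the restrictions.

## 2. The Phase-Field Fracture Model

### 2.1. Notation

Let $\Omega=(0,1)^2$, with points $(x,y)$. The bottom side is $\Gamma_D$, the top side is $\Gamma_T$, and $\Gamma_N=\partial\Omega\setminus\Gamma_D$. We set $V=H^1_D(\Omega;\mathbb R^2)\times H^1(\Omega)$ and $Q=L^2(\Gamma_N;\mathbb R^2)$, and $\|\cdot\|$ is the $L^2$ norm.

The elasticity tensor is $\mathbb Ce=2\mu e+\lambda(\operatorname{tr}e)I$ with $\mu>0$ and $\lambda+\mu>0$. We write $|e|_{\mathbb C}^2=\mathbb Ce:e$, and $\odot$ is the symmetrized tensor product. A *rigid motion* is a map $a+\beta(-y,x)$. For $w\in BD$, the jump set is $J_w$, the jump is $[w]$, and $|Ew|_{\mathbb C}$ is the variation of the symmetric gradient in the norm $|\cdot|_{\mathbb C}$.

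The parameters $\kappa,\gamma$ and all states depend on $\varepsilon$, and we suppress this index. Limits and $o(\cdot)$ refer to $\varepsilon\to0$. The constants $c,C>0$ do not depend on $\varepsilon$. Statements about restrictions to lines hold for almost every line. Finally,
$$\theta=\sqrt{\kappa/\varepsilon},\qquad P(z)=1-e^{-z}.$$

### 2.2. The Forward Problem

We use the model of [16] with the toughness normalized to one:
$$g(\varphi)=(1-\kappa)\varphi^2+\kappa,\qquad f(\varphi)=\frac\varepsilon2|\nabla\varphi|^2+\frac{(1-\varphi)^2}{2\varepsilon},\qquad \Gamma_\varepsilon(\varphi)=\int_\Omega f(\varphi).$$
Throughout, $\varphi^0\equiv1$. Given $q^1,\dots,q^M\in Q$, the incremental problem is
$$\min_{(u,\varphi)\in V}\ \frac12\int_\Omega g(\varphi)|e(u)|_{\mathbb C}^2-(q^i,u)_{\Gamma_N}+\Gamma_\varepsilon(\varphi)+\frac\gamma4\|(\varphi-\varphi^{i-1})^+\|_{L^4}^4.\tag{C$^\gamma$}$$
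By truncation, its minimizers satisfy $0\le\varphi\le1$. Its Euler–Lagrange equations are
$$\begin{aligned}(g(\varphi^i)\mathbb Ce(u^i),e(v))&=(q^i,v)_{\Gamma_N},\\ \varepsilon(\nabla\varphi^i,\nabla\chi)+\Big(\frac{\varphi^i-1}\varepsilon+(1-\kappa)\varphi^i|e(u^i)|^2_{\mathbb C}+\gamma[(\varphi^i-\varphi^{i-1})^+]^3,\chi\Big)&=0\end{aligned}\tag{EL$^\gamma$}$$
for all $(v,\chi)\in V$. For $0\le\varphi^i\le1$ it suffices to test with bounded $\chi$, by truncation and monotone convergence.

We also allow $\gamma=\infty$. The penalty is then replaced by the constraint $\varphi^i\le\varphi^{i-1}$, and the second equation by the corresponding variational inequality.

### 2.3. Auxiliary Results

We use three known facts. In them, $A$ is a rectangle.

**(F1)** Let $\kappa=o(\varepsilon)$ and $0\le\varphi\le1$. Let $u$ be bounded in $L^2(A)$ and converge in $L^1(A)$ to $u_0\in BD(A)$. If $\int_Af(\varphi)$ is bounded and $\int_Ag(\varphi)|e(u)|^2\to0$, then $u_0\in SBD(A)$, $e(u_0)=0$ a.e., and
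$$\mathcal H^1(J_{u_0})\le\liminf\int_Af(\varphi).$$
This is the lower bound of the Ambrosio–Tortorelli approximation [5, 12]. Versions with stiffness linear in $\varphi$ are applied to $(\varphi-\tau)^+/(1-\tau)$, with $\tau\downarrow0$. Moreover, an $SBD$ function with $e(u_0)=0$ and $\mathcal H^1(J_{u_0})<\infty$ is rigid on each set of a Caccioppoli partition [6].

**(F2)** For $w\in GSBD^2(A)$ there are $G\subset A$ and $v\in H^1(A;\mathbb R^2)$ such that $v=w$ outside $G$ and
$$\mathcal H^1(\partial^*G)\le C\mathcal H^1(J_w),\qquad |G|\le C\mathcal H^1(J_w)^2,\qquad \|e(v)\|\le C\|e(w)\|.$$
The constant is invariant under dilations of $A$ [4].

**(F3)** The embedding $BD(\Omega)\subset L^1(\Omega)$ is compact. On a square $A$,
$$\|w\|_{L^2(A)}\le C|Ew|(A)+C_A\|w\|_{L^1(A)},$$
with $C$ independent of $A$ [19].

**Lemma 2.1.** *Let $S$ be a segment of length $\ell\ge\varepsilon$ and unit direction $\xi$, with $\int_Sf(\varphi)<1/32$. Then $\varphi\ge1/2$ on $S$, and*
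$$\operatorname{osc}_S(u\cdot\xi)\le2\Big(\ell\int_S\varphi^2|e(u)|^2\Big)^{1/2}.$$

*Proof.* The function $\varphi$ exceeds $3/4$ somewhere on $S$. Since $f(\varphi)\ge|1-\varphi||\nabla\varphi|$, a descent to $1/2$ would cost at least $3/32$. The second claim follows from $\partial_\xi(u\cdot\xi)=e(u)\xi\cdot\xi$. ∎

## 3. The Optimization Problems and the Main Results

For $\alpha>0$ and targets $u_d^i\in L^2(\Omega;\mathbb R^2)$, let
$$J=\frac12\sum_{i=1}^M\|u^i-u_d^i\|^2+\frac\alpha2\sum_{i=1}^M\|q^i\|_{\Gamma_N}^2.$$
Problem $(\mathrm P^\gamma)$ is to minimize $J$ subject to $(u^i,\varphi^i)$ being a global minimizer of $(\mathrm C^\gamma)$ for every $i$. Problem $(\mathrm{NLP}^\gamma)$ is to minimize $J$ subject to $(\mathrm{EL}^\gamma)$ for every $i$. An *almost minimizer* is a feasible family whose cost exceeds the infimum by $o(1)$.

**Theorem 3.1.** *Let $\kappa=o(\varepsilon)$ and $\gamma\in(0,\infty]$. Every family that is feasible for $(\mathrm P^\gamma)$ and has bounded cost satisfies $q^i\rightharpoonup0$ and $u^i\rightharpoonup0$ in $L^2$ for all $i$. Consequently,*
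$$\inf(\mathrm P^\gamma)\to\frac12\sum_{i=1}^M\|u_d^i\|^2,$$
*and the controls and displacements of almost minimizers converge strongly to zero.*

**Theorem 3.2.** *Let $M\ge2$, and assume for some constant $C_0$ that*
$$\kappa\le C_0\varepsilon^2,\qquad \frac{\kappa}{\varepsilon^3|\log\varepsilon|^2}\to\infty,\qquad \varepsilon^{-6}\le\gamma\le\infty.\tag{3.1}$$
*For arbitrary targets there is a family, feasible for $(\mathrm{NLP}^\gamma)$, such that strongly in $L^2$*
$$q^i\to0\quad(1\le i\le M),\qquad u^1\to0,\qquad u^i\to u_d^i\quad(2\le i\le M).$$
*In particular, $\limsup\inf(\mathrm{NLP}^\gamma)\le\frac12\|u_d^1\|^2$.*

**Corollary 3.3.** *Assume (3.1) and $u_d^1=0$. Almost minimizers of both problems have controls tending to zero. Their displacements converge to $u_d$ for $(\mathrm{NLP}^\gamma)$ and to $0$ for $(\mathrm P^\gamma)$.*

## 4. The Limit of $(\mathrm P^\gamma)$

The cost does not control the trace of $u$, so the forces may do a large amount of work in a damaged boundary layer. The proof leaves this layer in place and removes all damage behind it.

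*Proof of Theorem 3.1.* We show by induction on $i$ that $\int_Af(\varphi^i)\to0$ for every compact $A\subset\Omega\cup\Gamma_D$. Write $(q,u,\varphi)$ for step $i$ and $\varphi^-=\varphi^{i-1}$. We may pass to subsequences.

*Step 1: the forces.* By the elasticity equation and Korn's inequality, $\kappa u$ is bounded in $H^1$. It tends to zero in $L^2(\Omega)$, hence also in $L^2(\Gamma_N)$. Therefore
$$\kappa^2\int_\Omega|e(u)|^2_{\mathbb C}\le(q,\kappa u)_{\Gamma_N}\to0.\tag{4.1}$$
For $v\in H^1_D$, comparison with the pair $(u+v/\sqrt{\kappa\varepsilon},\,0)$ gives
$$(q,v)_{\Gamma_N}\le\kappa(\mathbb Ce(u),e(v))+\frac\theta2\Big(1+\int_\Omega|e(v)|_{\mathbb C}^2\Big)\to0.$$
Thus $q\rightharpoonup0$.

*Step 2: local competitors.* Let $d_N$ be the distance to $\Gamma_N$. Fix $\Lambda\ge1$ and $a>0$ with $\Lambda a$ small. Along each side of $\Gamma_N$, place a row of adjacent rectangles $P_l$ of length $\Lambda a$ and depth $3a$, at distance at least $5a$ from the other sides of $\Omega$. Do this so that the rest of the layer $\{d_N<3a\}$ consists of four pieces of diameter at most $C\Lambda a$.

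Let $P_l^+$ be $P_l$ lengthened by $a$ at both ends, and put $A_l=P_l^+\cap\{a<d_N<2a\}$. We select some of the rectangles and call them *good*. They are required to satisfy, for all small $\varepsilon$,
$$\int_{A_l}\big(f(\varphi)+\varphi^2|e(u)|^2\big)\le c_\Lambda a,$$
where $c_\Lambda$ is a small constant. The other rectangles and the four pieces are *bad*.

For a good $P_l$, the coarea formula gives $\tau\in(1/4,1/2)$ such that $\{\varphi>\tau\}$ has perimeter at most $Cc_\Lambda a$ in $A_l$. Apply (F2) to $u1_{\{\varphi>\tau\}}$. The resulting $v\in H^1(A_l)$ equals $u$ outside a set whose relative perimeter and area are small compared with $a$ and $a^2$.

If $c_\Lambda$ is small enough, then $u=v$ on half of $A_l$ and on some full longitudinal segment of $A_l$ in $\{d_N<3a/2\}$. By Korn's inequality there is a rigid motion $\rho_l$ with
$$\int_{A_l}\big(|\nabla(v-\rho_l)|^2+a^{-2}|v-\rho_l|^2\big)\le C_\Lambda\int_{A_l}\varphi^2|e(u)|^2.$$
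The $\rho_l$ stay bounded as $\varepsilon\to0$, because $\|u\|$ does.

On $P_l^+$, define $\tilde u_l=u-\rho_l$ between $\Gamma_N$ and the chosen segment. Beyond the segment, let $\tilde u_l$ be $v-\rho_l$ times a cutoff that equals one for $d_N\le3a/2$ and vanishes for $d_N\ge2a$, and extend it inward by zero. Set $\tilde u_l=u$ for the bad pieces and $\tilde u_0=0$ for the core $\{d_N>3a\}$.

*Step 3: gluing.* Translate all interfaces of this partition by a vector in $(-a/10,a/10)^2$, extending or shortening them to end on $\partial\Omega$. Let $\chi_l$ be the partition of unity obtained by mollifying the characteristic functions at scale $\varepsilon$, and put $\tilde u=\sum\chi_l\tilde u_l\in H^1_D$.

Let $\Sigma$ be the union of the interfaces other than those between a good rectangle and the core. Let $\Sigma_\varepsilon$ be its $2\varepsilon$-neighborhood. Outside $\Sigma_\varepsilon$, the function $\tilde u$ coincides locally with one of the $\tilde u_l$. By averaging over the translation, we can arrange that
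$$\int_{\Sigma_\varepsilon}|e(u)|^2\le C_a\varepsilon\|e(u)\|^2,\qquad\sum_l\int_{\Sigma_\varepsilon}|\tilde u_l|^2\le C_a\varepsilon.$$
The terms containing $\nabla\chi_l$ therefore change $\kappa\int_{\Sigma_\varepsilon}|e(\tilde u)|_{\mathbb C}^2$ by at most $C_a(\kappa\|e(u)\|+\kappa/\varepsilon)$. This tends to zero by (4.1).

Let $\zeta$ be the square of a Lipschitz cutoff, with $\zeta=0$ for $d_N\le4a$ and $\zeta=1$ for $d_N\ge5a$. Set
$$\tilde\varphi=\min\big\{P(\operatorname{dist}(\cdot,\Sigma_\varepsilon)/\varepsilon),\ (1-\zeta)\varphi+\zeta\varphi^-\big\}.$$
This does not increase the penalty, and it is admissible when $\gamma=\infty$. Convexity, the bound $|\nabla\zeta|\le C_a\sqrt\zeta$ and the induction hypothesis give
$$\Gamma_\varepsilon(\tilde\varphi)\le\Gamma_\varepsilon(\varphi)-\frac12\int_\Omega\zeta f(\varphi)+C\mathcal H^1(\Sigma)+o(1).$$

On $\Gamma_N$ we have $u-\tilde u=\sum_{\rm good}\chi_l\rho_l$, which is precompact in $L^2(\Gamma_N)$. Hence $(q,u-\tilde u)_{\Gamma_N}\to0$. Also, $\tilde\varphi\le\varphi$ on $\{d_N\le4a\}$, $\tilde u=0$ elsewhere, and $\tilde\varphi=0$ on $\Sigma_\varepsilon$. Minimality now yields
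$$\frac12\int_{\{d_N\ge5a\}}\big(f(\varphi)+g(\varphi)|e(u)|_{\mathbb C}^2\big)\le C\mathcal H^1(\Sigma)+C_\Lambda\sum_{\rm good}\int_{A_l}\varphi^2|e(u)|^2+o(1).\tag{4.2}$$

*Step 4: conclusion.* First take $\Lambda=1$ and no good rectangles. Then $\mathcal H^1(\Sigma)\le C$ independently of $a$. So $(f(\varphi)+\varphi^2|e(u)|^2)\,dx\,dy$ converges locally weakly to a *finite* measure $\nu$ on $\Omega\cup\Gamma_D$.

Next call $P_l$ good if $\nu(\overline{A_l})<c_\Lambda a$, and put $\nu_a=\nu(\{a\le d_N\le2a\})$. At most $C_\Lambda\nu_a/a$ rectangles are bad, so (4.2) gives
$$\nu(\{d_N>5a\})\le C/\Lambda+C\Lambda a+C_\Lambda\nu_a.$$
Letting $a\to0$ and then $\Lambda\to\infty$ shows that $\nu=0$. This completes the induction step.

Every point of $\Omega$ has a neighborhood that is joined to the interior of $\Gamma_D$ by segments in two independent directions. Lemma 2.1 and Fubini's theorem give $u\to0$ in measure, hence weakly in $L^2$. Thus, along families of bounded cost,
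$$J=\frac12\sum_i\|u_d^i\|^2+\frac12\sum_i\|u^i\|^2+\frac\alpha2\sum_i\|q^i\|^2_{\Gamma_N}+o(1).$$
Since $(q,u,\varphi)=(0,0,1)$ is feasible, the remaining assertions follow. ∎

## 5. The First Load Step

From now on assume (3.1). Fix $N\in\mathbb N$ and $L\in(0,1]$, and set
$$m=L\theta,\qquad t=\frac m{\sqrt\varepsilon},\qquad b=4\varepsilon|\log\varepsilon|,\qquad s=\varepsilon^{1/4}\theta^{3/4}.$$
Then
$$t\le L\sqrt{C_0},\qquad b+s+m^2|\log\varepsilon|=o(\theta),\qquad\varepsilon=o(s),\qquad\varepsilon\theta=o(s^2),\qquad\kappa=o(m^2).$$

The lines $y=y_k=(k-\frac12)/N$, $1\le k\le N$, are the *weak lines*. The components of their complement in $\Omega$ are the *beams*. Put
$$z(y)=\min_k|y-y_k|/\varepsilon,\qquad I_k=(y_k-b,y_k+b),\qquad B_k=(0,1)\times I_k,\qquad B=\bigcup_kB_k.$$

**Lemma 5.1.** *For small $\varepsilon$ there is a smooth $\psi:[0,1]\to(0,1)$, depending only on $z(y)$, with $\psi'(0)=\psi'(1)=0$ and*
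$$-\varepsilon\psi''-\frac{1-\psi}\varepsilon+h=0,\qquad h:=(1-\kappa)t^2\frac{\psi}{g(\psi)^2}.\tag{5.1}$$
*With absolute constants,*
$$c\min\{1,m+z\}\le\psi\le2m+z,\qquad\varepsilon|\psi'|\le1-\psi\le C(m^2+e^{-z}).\tag{5.2}$$
*As a function of $\tau=z/m$, the quotient $\psi/m$ converges locally uniformly to $\sqrt{1+\tau^2}$.*

*Proof.* In the variable $z$, the equation reads $\psi_{zz}=\frac12\Phi'(\psi)$ with
$$\Phi(p)=(1-p)^2-m^2/g(p).$$
On $[m/2,1]$, the function $\Phi'$ is strictly convex, positive at both ends and negative at $1/2$. Let $p_1<1/2<p_2$ be its zeros. We have $\Phi(m/2)<-2$, $\Phi(p_2)\ge-o(1)$ and $\Phi(1/2)\le1/4<\Phi(2m)$.

Hence each $p\in[1/2,p_2)$ is the maximum of a periodic solution with $\psi_z^2=\Phi(\psi)-\Phi(p)$, whose minimum $n$ lies in $(m/2,2m)$. Place this minimum at $z=0$. On the increasing branch, $\psi_{zz}\ge c/m$ while $\psi\le2m$, and $\psi_z\ge1/2$ while $2m\le\psi\le1/8$. This gives the lower bound on $\psi$.

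The half-period depends continuously on $p$. It is bounded uniformly in $\varepsilon$ for $p=1/2$, and tends to infinity as $p\uparrow p_2$. Choose $p$ so that it equals $1/(2N\varepsilon)$.

The first integral gives $|\psi_z|\le1-\psi$, and hence the upper bound on $\psi$. For $z\ge1$, the function $w=1-\psi$ satisfies $-w_{zz}+w=\varepsilon h\le Cm^2$, with $w_z=0$ at the half-period. The comparison principle completes (5.2).

In particular, $\Phi(n)=\Phi(p)\to0$, so $n/m\to1$. The function $Y=\psi/m$ solves $Y_{\tau\tau}=(1+o(1))Y^{-3}+o(1)$, which proves the last assertion. ∎

We use $\psi$ as the first phase field:
$$\varphi^1=\psi,\qquad u^1=\frac{t\,e_2}{\sqrt{\lambda+2\mu}}\int_0^y\frac{dy'}{g(\psi(y'))}.\tag{5.3}$$
The stress is a constant matrix of size $O(t)$, and $|e(u^1)|_{\mathbb C}=t/g(\psi)$. Let $q^1$ be the corresponding traction. Since $\psi<\varphi^0$, (5.1) shows that $(\mathrm{EL}^\gamma)$ holds for $i=1$. By (5.2), $\int_0^1dy/g(\psi)\le C(1+N\varepsilon/m)$. Therefore
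$$\limsup\big(\|u^1\|+\|q^1\|_{\Gamma_N}\big)\le CL,\tag{5.4}$$
with $C$ independent of $N$ and $L$.

The function $h$ is comparable to $m^2/(\varepsilon\psi^3)$. Thus $\|h\|_{L^1}\le C$ and $\|h\|_{L^\infty}\le\varepsilon^{-2}$ for small $\varepsilon$, and
$$\|h\|_{L^{4/3}}\le C\varepsilon^{-1/2}.\tag{5.5}$$
We define the residual toughness $\omega$ of a weak line and an excess density $D$ by
$$\omega=1-\int_{I_k}f(\psi)\,dy,\qquad D(v)=\frac\varepsilon2|\nabla v|^2+\frac{v^2}{2\varepsilon}+h|v|.$$

**Lemma 5.2.** *The following hold, uniformly for $\varphi\in H^1(\Omega)$ with $0\le\varphi\le1$.*

1. *$\int_{\Omega\setminus B}f(\psi)=o(\theta)$. Hence $\Gamma_\varepsilon(\psi)=N(1-\omega)+o(\theta)$.*
2. *For a.e. $x$,*
$$\int_{I_k}f(\varphi)\,dy\ge1-\omega+\int_{I_k}\big(D(\psi-\varphi)-2h(\varphi-\psi)^+\big)\,dy-o(\theta).\tag{5.6}$$
3. *$\int_{I_k}h\,(P(z)-\psi)^+dy=o(\theta)$, and $-o(\theta)\le\omega\le4m+o(\theta)$.*
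4. *If a segment of slope $\pm1$ crosses $B_k$ and meets $\{\varphi\le s\}$ inside $B_k$, then the integral of $D(\psi-\varphi)$ over its part in $B_k$ is at least $cm$.*

*Proof.* 1. By (5.2), $f(\psi)\le C(m^4+\varepsilon^8)/\varepsilon=O(\theta^2)$ outside $B$.

2. Put $v=\psi-\varphi$, expand $f(\psi-v)$, and integrate by parts in $y$ using (5.1). The linear term becomes $hv=h|v|-2h(\varphi-\psi)^+$. The boundary terms are $O(m^2+\varepsilon^4)$.

3. We have $P(z)\le\min\{z,1\}$ and $h\,dy\le Cm^2\min\{1,m+z\}^{-3}dz$. For fixed $T$, the range $z\le Tm$ contributes $o(m)$, by the last assertion of Lemma 5.1. The range $Tm\le z\le1$ contributes at most $Cm/T$, and the rest contributes $O(m^2|\log\varepsilon|)$. Now let $T\to\infty$.

Since $\int_{I_k}f(P(z))\,dy\le1$, inserting $\varphi=P(z)$ in (5.6) gives the lower bound on $\omega$. The upper bound follows from $f(\psi)\ge(1-\psi)|\psi'|$ and $\min\psi\le2m$.

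4. Let $z_0$ be the value of $z$ at a point of the segment where $\varphi\le s$. There $v\ge\psi/2$. If $z_0\ge1$, then $v\ge c$ at this point, and the first two terms of $D$ contribute at least a positive constant.

Otherwise put $\ell=m+z_0$, so that $v\ge c\ell$ at the point. The part of the segment with $z\le\max\{z_0,m\}$ has length at most $C\varepsilon\ell$. If $v$ drops to $c\ell/2$ there, the gradient term contributes at least a constant times $\ell$. If it does not, the term $h|v|$ contributes as much, because $h\ge c/(\varepsilon m)$ for $z\le m$. ∎

## 6. Stability of Crack Patterns

A *pattern* $\mathcal R$ is a finite family of rectangles
$$R=(x_R^-,x_R^+)\times(y_R,1),\qquad0<x_R^-<x_R^+<1,\qquad y_R\in\{y_1,\dots,y_N\},$$
whose curves $K_R=\partial R\cap\Omega$ have pairwise disjoint closures. Each $K_R$ consists of two vertical *legs* and a *bottom*. Each $R$ carries a rigid motion $j_R=a_R+\beta_R(-y,x)$ such that
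$$0<|j_{R,2}|<|j_{R,1}|,\qquad\beta_Rj_{R,1}<0\qquad\text{on }\overline\Omega.\tag{6.1}$$
The rotation will prevent the legs from sliding along the weak lines.

Put $\bar u=\sum_Rj_R1_R$ and $K=\bigcup_RK_R$. Let $\ell_v$ and $\ell_h$ be the total lengths of the legs and of the bottoms. Let $x_l$ denote the abscissas of the legs, and let $d_0$ be the least distance between two of the numbers $0,1,x_l$. For $r<d_0/10$, set $S=\bigcup_l\{|x-x_l|<r\}$ and
$$\begin{aligned}\mathcal F(u,\varphi)&=\frac12\int_\Omega g(\varphi)|e(u)|_{\mathbb C}^2+\Gamma_\varepsilon(\varphi)+\frac12\|u-\bar u\|_{\Gamma_T}^2,\\ \mathcal C(u,\varphi)&=\|u-\bar u\|^2+\int_\Omega g(\varphi)|e(u)|_{\mathbb C}^2+\int_{\Omega\setminus(B\cup S)}f(\varphi),\\ \mathcal E&=\Gamma_\varepsilon(\psi)+\ell_v+\omega\ell_h+\theta|E\bar u|_{\mathbb C}(\Omega).\end{aligned}$$

**Proposition 6.1.** *Let $\mathcal R$ be a nonempty pattern. For every sufficiently small $r$ there is $\eta>0$ with the following property. If $(u,\varphi)\in V$, $0\le\varphi\le1$, and*
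$$\mathcal C(u,\varphi)\le\eta,\qquad\mathcal F(u,\varphi)\le\mathcal E+o(\theta),\qquad\int_\Omega h(\varphi-\psi)^+=o(\theta),\tag{6.2}$$
*then*
$$\mathcal C(u,\varphi)\to0,\qquad\|u-\bar u\|_{\Gamma_T}^2=o(\theta),\qquad\kappa\int_A|e(u)|^2=o(\theta)\tag{6.3}$$
*for every closed $A\subset\overline\Omega$ disjoint from $\overline K$.*

*Proof.* We choose first $r$ and then $\eta$ small, depending only on $\mathcal R$, $N$, $L$ and $\mathbb C$. It suffices to prove (6.3) along a subsequence of any given sequence. In particular, we may assume $\omega/\theta\to\omega_0\in[0,4]$. Put $Z=\{\varphi\le s\}$ and $c_0=\frac12\min_{R}\min_{\overline\Omega}|j_{R,1}|$.

*Step 1: almost every horizontal line detects the legs.* Fix a leg and a height $y$ that it reaches, outside the intervals $I_k$. We claim that each of the two intervals $r<\pm(x-x_l)<2r$ contains a set of measure $r/6$ on which $|u-\bar u|(\cdot,y)\le c_0/4$.

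For $x$ in the middle third of such an interval, draw from $(x,y)$ the two diagonal segments of length $r/3$ that point toward the middle height of the beam. They avoid $B\cup S$, and $\bar u$ is rigid near them. By Fubini's theorem, for half of these $x$ the integral of $f(\varphi)+\varphi^2|e(u)|^2+|u-\bar u|^2$ over both segments is at most $C\eta/r$. Lemma 2.1, applied to $u-\bar u$, bounds both diagonal components at $(x,y)$ by $C\sqrt\eta/r$. This proves the claim for small $\eta$.

In particular, $u_1(\cdot,y)$ oscillates by at least $c_0$ on $[x_l-2r,x_l+2r]$.

*Step 2: a lower bound with error $o(\theta)$.* Fix $\delta\in(0,1)$. For small $\varepsilon$,
$$f_\delta:=f(\varphi)-\frac{1-\delta}{2\varepsilon}1_Z\ge\frac\varepsilon2|\nabla\varphi|^2+\frac{\delta(1-\varphi)^2}{4\varepsilon}.$$
If a segment extends at least $b/2$ to both sides of a point where $\varphi=n$, then along it
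$$\int f_\delta\ge(1-\max\{n,s\})^2-o(\theta).\tag{6.4}$$
Indeed, we may assume that the integral is at most one. Then $Z$ has length at most $C_\delta\varepsilon\le b/4$ on the segment. Replace $\varphi$ by $\max\{\varphi,s\}$ and collapse $Z$. This produces an $H^1$ function on an interval extending at least $b/4$ to both sides, with energy at most $\int f_\delta$. The least possible energy is $(1-\max\{n,s\})^2\tanh(b/4\varepsilon)$, which gives (6.4).

*Horizontal lines.* For the heights considered in Step 1, we claim that
$$\int_{x_l-3r}^{x_l+3r}\Big(f_\delta+\frac{1-\kappa}4\varphi^2|e(u)|_{\mathbb C}^2\Big)dx\ge1-o(\theta).\tag{6.5}$$
Let $n$ be the minimum of $\varphi(\cdot,y)$ on $[x_l-2r,x_l+2r]$. If $n\le s$, use (6.4). If $n>s$ and $\int f_\delta\le1$, then $\{\varphi<1/2\}$ has length at most $16\varepsilon/\delta$. The Cauchy–Schwarz inequality then gives
$$\int\varphi^2|\partial_xu_1|^2\,dx\ge\frac{c_0^2}{16r+16\varepsilon/(\delta n^2)}.$$
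Since $r$ is small and $n/\varepsilon\ge s/\varepsilon\to\infty$, the elastic term in (6.5) is at least $2n$. Together with (6.4), this proves (6.5).

*Vertical lines.* Let $X_k$ be the set of $x$ for which $\{x\}\times I_k$ meets $Z$. Then
$$\int_{I_k}f_\delta\,dy\ge1-\omega+\omega1_{X_k}(x)-2\int_{I_k}h(\varphi-\psi)^+dy-o(\theta).\tag{6.6}$$
For $x\notin X_k$, this follows from (5.6). If the segment meets $Z$ within distance $b/2$ of $y_k$, use (6.4). In the remaining case, $v=\psi-\varphi\ge1-o(1)$ on the part of $Z$ in the segment. Hence
$$D(v)-\frac{1-\delta}{2\varepsilon}1_Z\ge\frac\varepsilon2|\nabla v|^2+\frac{\delta v^2}{4\varepsilon}.$$
The right side has integral at least $c_\delta\ge\omega$, and (5.6) applies again.

*Summation.* Let $x'<x''$ be consecutive numbers among $0,1,x_l$. We call $[x'+d_0/4,\,x''-d_0/4]\times\{y_k\}$ a *bond* if it is not contained in $K$. Let $U$ be either the empty set or the closed set obtained by thickening all bonds by $1/(4N)$ upward and downward.

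Use (6.5) outside $B$, (6.6) in $B\setminus U$, and (5.6) in $B\cap U$. With (6.2) and Lemma 5.2, we obtain
$$\begin{aligned}&\omega\sum_k|\{x\in X_k:(x,y_k)\notin U\}|+\frac{1-\delta}{2\varepsilon}|Z\setminus U|+\frac\kappa2\int_\Omega|e(u)|_{\mathbb C}^2+\int_{B\cap U}D(\psi-\varphi)\\&\qquad+\frac{1-\kappa}4\int_\Omega\varphi^2|e(u)|_{\mathbb C}^2+\frac12\|u-\bar u\|_{\Gamma_T}^2\ \le\ \omega\ell_h+\theta|E\bar u|_{\mathbb C}(\Omega)+o(\theta).\end{aligned}\tag{6.7}$$

*Step 3: the shape of the limit.* Take $U=\emptyset$ and $\delta=1/2$. Then $|Z|\le C\varepsilon\theta$, and both the elastic energy and $\|u-\bar u\|_{\Gamma_T}^2$ are $O(\theta)$. Since also $|\{\varphi<1/2\}|\le C\varepsilon$,
$$\int_Z|e(u)|\le C\sqrt{\varepsilon\theta}\sqrt{\theta/\kappa}=C,\qquad\int_{\Omega\setminus Z}|e(u)|\le C\sqrt\theta\Big(1+\frac{\sqrt\varepsilon}s\Big)\to0.\tag{6.8}$$
By (F3), we may assume that $u\to u_0\in BD(\Omega)$ in $L^1$. Moreover, (5.6) and (6.2) give $\int_{\Omega\setminus B}f(\varphi)\le\ell_v+o(1)$.

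By (F1), $u_0$ is piecewise rigid in each beam, and its jump set inside the beams has total length at most $\ell_v$. By Step 1, almost every horizontal line meets this jump set within $2r$ of each leg that reaches its height.

The area formula forces equality throughout. The jump set has horizontal normal, and it meets almost every such line exactly once per leg. The characteristic functions of the sets of the partition are thus independent of $y$ in each beam. So in each beam, $J_{u_0}$ consists of one full vertical segment for each leg crossing that beam, within $2r$ of the leg.

These segments divide the beams into *bricks*, which correspond one-to-one to the bricks of $\bar u$. Since $\|u_0-\bar u\|^2\le\eta$, the rigid motions of corresponding bricks differ by at most $C\sqrt\eta$, with $C$ independent of $r$. Applying (F1) near the segments shows that they account for all the energy outside $B$. Therefore
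$$\int_{A\setminus B}f(\varphi)\to0\quad\text{for every closed }A\text{ disjoint from the closed segments}.\tag{6.9}$$

Apply Lemma 2.1 on short diagonal segments issuing from $\Gamma_T$. Together with (6.9) and $\|u-\bar u\|_{\Gamma_T}\to0$, it shows that $u_0=\bar u$ near all but finitely many points of $\Gamma_T$. Hence $u_0=\bar u$ in the top beam.

*Step 4: the bonds do not break.* Let $\xi$ be a vertical or diagonal direction. Let $I$ be a compact subinterval of $(0,1)$ that contains no abscissa of the vertical segments. Let $G_\varepsilon$ be the set of $x\in I$ for which the line through $(x,y_k)$ in direction $\xi$ misses $Z\cap B_k$. Then
$$\int_{G_\varepsilon}|[u_0](x,y_k)\cdot\xi|\,dx\to0.\tag{6.10}$$
To see this, consider segments of small fixed length in direction $\xi$, centered at these points. By (6.9) and Lemma 2.1, they miss $Z$ altogether, except for a set of $x$ of vanishing measure. By (6.8), the variation of $u\cdot\xi$ along the remaining segments tends to zero in the mean. Finally, $u_0\cdot\xi$ is constant on each half of a segment, and $u\to u_0$ in $L^1$. This proves (6.10).

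For an open set $O$, define
$$\mathcal G(w;O)=|Ew|_{\mathbb C}(O)+\omega_0\mathcal H^1\big(\{\text{points of the weak lines in }O\text{ where }[w_2]\ne0\}\big).$$
By (6.10) with $\xi=e_2$, the set $X_k$ covers $\{x:[u_{0,2}](x,y_k)\neq0\}$ up to vanishing measure. Also,
$$\frac{1-\delta}{2\varepsilon}+\frac\kappa2|e|_{\mathbb C}^2\ge\sqrt{1-\delta}\,\theta|e|_{\mathbb C}.$$
Divide (6.7) by $\theta$, use (6.8) and lower semicontinuity, and then let $\delta\to0$. The result is
$$\mathcal G(u_0;\Omega\setminus U)+\limsup\frac1\theta\Big(\int_{B\cap U}D(\psi-\varphi)+\frac12\|u-\bar u\|_{\Gamma_T}^2\Big)\le\mathcal G(\bar u;\Omega).\tag{6.11}$$

Now let $U$ be the thickened bonds. By Step 3, $u_0$ jumps by $j_R+O(\sqrt\eta)$ across the shifted legs of $R$, and across its bottom except within $2r$ of the ends. These sets lie outside $U$. As $j_{R,2}\ne0$,
$$\mathcal G(u_0;\Omega\setminus U)\ge\mathcal G(\bar u;\Omega)-C(r+\sqrt\eta).$$
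Thus $\int_{B\cap U}D(\psi-\varphi)\le(C(r+\sqrt\eta)+o(1))\theta$.

Fix a bond and a diagonal direction $\xi$. By Lemma 5.2(4) and Fubini's theorem, the points of the bond whose line meets $Z\cap B_k$ have measure at most $C(r+\sqrt\eta)/L+o(1)$. This is less than $d_0/4$ for small $r$ and $\eta$, while the bond has length at least $d_0/2$. The function $[u_0]\cdot\xi$ is affine on the bond, so (6.10) forces it to vanish.

Using both diagonals, we see that bricks joined by a bond carry the same rigid motion. Every brick is joined to the top beam by a chain of bonds. Consequently,
$$u_0=\sum_Rj_R1_{R'},$$
where $R'$ arises from $R$ by shifting its legs by at most $2r$ in each beam below the top one.

*Step 5: the legs do not slide.* The curves $\partial R'\cap\Omega$ are disjoint. With $\nu$ the outer normal,
$$\mathcal G(u_0;\Omega)=\sum_R\int_{\partial R'\cap\Omega}\big(|j_R\odot\nu|_{\mathbb C}+\omega_0|\nu_2|\big)\,d\mathcal H^1.$$
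Fix $R$, drop the index, and put $N_i=|j\odot e_i|_{\mathbb C}$. Then
$$N_1^2=(\lambda+2\mu)j_1^2+\mu j_2^2,\qquad N_2^2=\mu j_1^2+(\lambda+2\mu)j_2^2.$$
By (6.1), $N_1\ge N_2$ and
$$\partial_yN_2=\frac{\mu|\beta||j_1|}{N_2}>\frac{\mu|\beta||j_2|}{N_1}=|\partial_xN_1|.$$

Choose a vector field $T$ as follows. Its first component is smooth and equals $\pm N_1$ within $2r$ of $x^\pm$. Its second component is $-(\omega_0+N_2)$ for $x^-<x<x^+$, and $\omega_0+N_2$ otherwise. The vertical discontinuities of $T_2$ do not contribute to $\operatorname{div}T$.

The flux $T\cdot\nu$ equals the integrand above on $K_R$, and it is at most the integrand on $\partial R'\cap\Omega$. Moreover, $\operatorname{div}T\ge c$ on $R'\setminus R$ and $\operatorname{div}T\le-c$ on $R\setminus R'$. The two sets agree in the top beam, so the divergence theorem gives
$$\mathcal G(u_0;\Omega)\ge\mathcal G(\bar u;\Omega)+c\sum_R|R\triangle R'|.$$
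By (6.11) with $U=\emptyset$, we conclude that $u_0=\bar u$ and $\|u-\bar u\|_{\Gamma_T}^2=o(\theta)$.

*Step 6: strong convergence.* Let $A$ be closed and disjoint from $\overline K$. In deriving (6.11), we may estimate the variation on $\Omega\setminus A$ only and keep the term $\frac\kappa2\int_A|e(u)|_{\mathbb C}^2$. Since $|E\bar u|(A)=0$, this term is $o(\theta)$.

Similarly, (6.7) and (6.8) give $\int_\Omega|e(u)|_{\mathbb C}\to|E\bar u|_{\mathbb C}(\Omega)$. Lower semicontinuity on complements then yields
$$\limsup\int_A|e(u)|_{\mathbb C}\le|E\bar u|_{\mathbb C}(A\cap\Omega)\qquad\text{for every closed }A.$$
Divide $\Omega$ into squares of side $1/n$. On each of them, the variation of $E(u-\bar u)$ is at most $C/n+o(1)$, and its total variation on $\Omega$ is bounded. Squaring and summing (F3) gives $\limsup\|u-\bar u\|^2\le C/n$.

Thus $u\to\bar u$ in $L^2$. The other two terms of $\mathcal C$ tend to zero by Step 3 and (6.9). ∎

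## 7. The Limit of $(\mathrm{NLP}^\gamma)$

**Lemma 7.1.** *Given targets $u_d^2,\dots,u_d^M$ and $\sigma>0$, there are $N$ and nonempty patterns $\mathcal R^2\subset\dots\subset\mathcal R^M$ whose displacements satisfy $\|\bar u^i-u_d^i\|<\sigma$. Each rectangle carries the same rigid motion in all patterns containing it.*

*Proof.* Approximate $u_d^2$ and the increments $u_d^i-u_d^{i-1}$, $i\ge3$, by functions that are constant on the squares of one uniform grid. Each such function is a finite sum of terms $a1_{I\times(y,1)}$, where $I$ is a grid interval. Every vector is a sum of two vectors with $0<|a_2|<|a_1|$, so we may assume this inequality. Adding an arbitrarily small rotation of the appropriate sign gives (6.1).

For each $I$, order all the corresponding rectangles, from all steps, by the height of their bottoms. For large $N$, move the bottoms slightly to distinct weak lines. Then shrink the intervals slightly, so that they lie compactly in $I$ and those of higher rectangles lie compactly in those of lower ones. The curves $K_R$ now have disjoint closures, and the change in $L^2$ is arbitrarily small. Let $\mathcal R^i$ consist of the rectangles from steps $2,\dots,i$. ∎

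We attach the index $i$ to the objects of Section 6 that belong to $\mathcal R^i$, and we use one value of $r$ for all $i$. Let $\mathcal R^1$ be the empty pattern. By Lemma 5.2, the pair $(0,\psi)$ satisfies (6.2) and (6.3) for $\mathcal R^1$.

**Lemma 7.2.** *Suppose that $(u^-,\varphi^-)\in V$, with $0\le\varphi^-\le1$, satisfies (6.2) and (6.3) for $\mathcal R^{i-1}$. Then there is $(\hat u,\hat\varphi)\in V$ with*
$$0\le\hat\varphi\le\varphi^-,\qquad\mathcal C^i(\hat u,\hat\varphi)\to0,\qquad\mathcal F^i(\hat u,\hat\varphi)\le\mathcal E^i+o(\theta).$$

*Proof.* All sums below run over the new rectangles $R\in\mathcal R^i\setminus\mathcal R^{i-1}$. Let $\ell_v'$ and $\ell_h'$ be the lengths of their legs and bottoms.

Along each of the three sides of $K_R$, take the layer inside $R$ of variable width $\varepsilon\theta|j_R\odot\nu|_{\mathbb C}$. Let $\chi_R$ be the product of the three ramp functions that rise linearly from $0$ to $1$ across these layers, extended by zero outside $R$. Put $w=\sum\chi_Rj_R$, and let $W$ be the closed union of the layers.

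The strain $e(w)=\sum j_R\odot\nabla\chi_R$ is supported in $W$. The widths have slopes $O(\varepsilon\theta)$, and the corners contribute $O(\kappa)$. Since $\kappa=\varepsilon\theta^2$,
$$\frac\kappa2\int_W|e(w)|_{\mathbb C}^2+\frac{|W|}{2\varepsilon}=\theta\sum\int_{K_R}|j_R\odot\nu|_{\mathbb C}\,d\mathcal H^1+o(\theta).\tag{7.1}$$

Let $\varphi_W=P(\operatorname{dist}(\cdot,W)/\varepsilon)$. Outside $W$ we have $f(\varphi_W)=\varepsilon^{-1}e^{-2\operatorname{dist}(\cdot,W)/\varepsilon}$. Integration across the layers gives
$$\Gamma_\varepsilon(\varphi_W)\le\ell_v'+\ell_h'+\frac{|W|}{2\varepsilon}+O(\varepsilon).\tag{7.2}$$

Set $\hat u=u^-+w$ and $\hat\varphi=\min\{\varphi^-,\varphi_W\}$. Then
$$\Gamma_\varepsilon(\hat\varphi)=\Gamma_\varepsilon(\varphi^-)+\Gamma_\varepsilon(\varphi_W)-\Gamma_\varepsilon(\max\{\varphi^-,\varphi_W\}).$$
On the vertical segments of $B$ that cross a new bottom, $\varphi_W\le P(z)$. Apply (5.6) to the maximum on these segments. By Lemma 5.2(3) and the last condition in (6.2),
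$$\Gamma_\varepsilon(\max\{\varphi^-,\varphi_W\})\ge(1-\omega)\ell_h'-o(\theta).\tag{7.3}$$

Outside $W$, the elastic energy density has not increased. On $W$ we have $\hat\varphi=0$. Also $\kappa\int_W|e(u^-)|^2=o(\theta)$ by (6.3), because $W$ stays away from the old cracks. Hence the elastic energy on $W$ is $\frac\kappa2\int_W|e(w)|_{\mathbb C}^2+o(\theta)$. Finally, $\|\hat u-\bar u^i\|_{\Gamma_T}^2=o(\theta)$.

Adding these estimates and (7.1)–(7.3) proves the bound on $\mathcal F^i$. The convergence $\mathcal C^i\to0$ follows from the same estimates, from $f(\hat\varphi)\le f(\varphi^-)+f(\varphi_W)$, and from the exponential decay of $f(\varphi_W)$. ∎

*Proof of Theorem 3.2.* Fix $\sigma>0$. Choose the patterns by Lemma 7.1, and choose $L$ so that the right side of (5.4) is less than $\sigma$. Take (5.3) as the first step.

For $i\ge2$, define $(u^i,\varphi^i)$ inductively as a solution of
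$$\min\Big\{\mathcal F^i(u,\varphi)+\frac\gamma4\|(\varphi-\varphi^{i-1})^+\|_{L^4}^4\ :\ (u,\varphi)\in V,\ \mathcal C^i(u,\varphi)\le\eta^i\Big\},\tag{7.4}$$
with $\eta^i$ from Proposition 6.1 and the usual interpretation for $\gamma=\infty$.

Apply Lemma 7.2 to $(0,\psi)$ if $i=2$, and to $(u^{i-1},\varphi^{i-1})$ otherwise. For small $\varepsilon$, it provides an admissible pair with zero penalty. For fixed $\varepsilon$, the objective is coercive, and both it and $\mathcal C^i$ are weakly lower semicontinuous. So a minimizer exists. Truncation increases neither functional, so we may take $0\le\varphi^i\le1$.

The minimum is at most $\mathcal E^i+o(\theta)$. In particular, the penalties of all steps up to $i$ are bounded. By (5.5) and (3.1),
$$\int_\Omega h(\varphi^i-\psi)^+\le\|h\|_{L^{4/3}}\sum_{k=2}^i\|(\varphi^k-\varphi^{k-1})^+\|_{L^4}\le C\varepsilon^{-1/2}\gamma^{-1/4}\le C\varepsilon=o(\theta).$$
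For $\gamma=\infty$ the left side is zero. Thus (6.2) holds, and Proposition 6.1 gives (6.3). This closes the induction.

Since $\mathcal C^i(u^i,\varphi^i)\to0$, the constraint on $\mathcal C^i$ in (7.4) is inactive for small $\varepsilon$. Variations with $v\in H_D^1$ and bounded $\chi\in H^1$ show that $(u^i,\varphi^i)$ solves $(\mathrm{EL}^\gamma)$, or its variational inequality if $\gamma=\infty$, with the control
$$q^i=(\bar u^i-u^i)\,1_{\Gamma_T}\in Q.$$

By (6.3), $q^i\to0$ in $Q$ and $u^i\to\bar u^i$ in $L^2$. For all small $\varepsilon$ we have therefore found a feasible point with
$$\|u^1\|+\sum_{i=1}^M\|q^i\|_{\Gamma_N}+\sum_{i=2}^M\|u^i-u_d^i\|\le M\sigma.$$
A diagonal argument with $\sigma\to0$ completes the proof. ∎

Corollary 3.3 follows from the two theorems, since $J\ge0$.

## 8. Concluding Remarks

The two formulations also differ outside the range (3.1). Let $a=e_2/\sqrt{\lambda+2\mu}$. The homogeneous state
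$$u^i=\tau ya,\qquad\varphi^i=(1+(1-\kappa)\varepsilon\tau^2)^{-1}$$
solves $(\mathrm{EL}^\gamma)$ for every $\gamma$, with forces of size $O(\tau)$. Suppose that $\sum_i(u_d^i,ya)\ne0$. For a small fixed $\tau$ of the right sign, its cost lies below $\frac12\sum_i\|u_d^i\|^2$ by an amount independent of $\varepsilon$. By Theorem 3.1, the two optimal values then differ for small $\varepsilon$ whenever $\kappa=o(\varepsilon)$.

The restrictions in Theorem 3.2 enter at definite points. The square and the intact initial state make the first step one-dimensional. The upper bound on $\kappa$ makes that step cheap. The lower bound makes the opening energy $\theta$ dominate the errors at crack junctions. We have not proved the theorem for general domains, for $\kappa$ outside (3.1), or with an arbitrary target attained already in the first step.

The degeneration of $(\mathrm{NLP}^\gamma)$ under (3.1) is not caused by penalizing irreversibility, since it persists for $\gamma=\infty$. The first step stores a fracture energy close to $N$, while the applied forces do work of order $L^2$ only. The Euler–Lagrange equations permit this, and the optimizer can exploit it. In this regime, a formulation meant to approximate the control of Griffith fracture must exclude such states by a further condition, for instance an energy inequality between consecutive steps. Theorem 3.1 shows that global minimality under the applied forces is too strong a condition.

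## References

[1] J.-F. Babadjian, V. Millot, and R. Rodiac, *On the convergence of critical points of the Ambrosio–Tortorelli functional*, arXiv:2210.03533.

[2] J.-F. Babadjian, M. Rakovsky, and R. Rodiac, *Critical points of the two-dimensional Ambrosio–Tortorelli functional with convergence of the phase-field energy*, arXiv:2601.10875.

[3] B. Bourdin, G. A. Francfort, and J.-J. Marigo, *The variational approach to fracture*, J. Elasticity, 91 (2008), pp. 5–148.

[4] F. Cagnetti, A. Chambolle, and L. Scardia, *Korn and Poincaré–Korn inequalities for functions with a small jump set*, Math. Ann., 383 (2022), pp. 1179–1216.

[5] A. Chambolle and V. Crismale, *A density result in $GSBD^p$ with applications to the approximation of brittle fracture energies*, Arch. Ration. Mech. Anal., 232 (2019), pp. 1329–1378.

[6] A. Chambolle, A. Giacomini, and M. Ponsiglione, *Piecewise rigidity*, J. Funct. Anal., 244 (2007), pp. 134–153.

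[7] G. Dal Maso and F. Iurlano, *Fracture models as Γ-limits of damage models*, Commun. Pure Appl. Anal., 12 (2013), pp. 1657–1686.

[8] M. Focardi and F. Iurlano, *Asymptotic analysis of Ambrosio–Tortorelli energies in linearized elasticity*, SIAM J. Math. Anal., 46 (2014), pp. 2936–2955.

[9] G. A. Francfort, N. Q. Le, and S. Serfaty, *Critical points of Ambrosio–Tortorelli converge to critical points of Mumford–Shah in the one-dimensional Dirichlet case*, ESAIM Control Optim. Calc. Var., 15 (2009), pp. 576–598.

[10] A. Giacomini, *Ambrosio–Tortorelli approximation of quasi-static evolution of brittle fractures*, Calc. Var. Partial Differential Equations, 22 (2005), pp. 129–172.

[11] A. Hehl and I. Neitzel, *Second-order optimality conditions of an optimal control problem governed by a regularized phase-field fracture propagation model*, Optimization, 72 (2023), pp. 1665–1689.

[12] F. Iurlano, *A density result for GSBD and its application to the approximation of brittle fracture energies*, Calc. Var. Partial Differential Equations, 51 (2014), pp. 315–342.

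[13] D. Khimin, M. C. Steinbach, and T. Wick, *Space-time formulation, discretization, and computational performance studies for phase-field fracture optimal control problems*, J. Comput. Phys., 470 (2022), 111554.

[14] R. V. Kohn and P. Sternberg, *Local minimisers and singular perturbations*, Proc. Roy. Soc. Edinburgh Sect. A, 111 (1989), pp. 69–84.

[15] C. J. Larsen, *Variational fracture with boundary loads*, Appl. Math. Lett., 121 (2021), 107437.

[16] I. Neitzel, T. Wick, and W. Wollner, *An optimal control problem governed by a regularized phase-field fracture propagation model*, SIAM J. Control Optim., 55 (2017), pp. 2271–2288.

[17] I. Neitzel, T. Wick, and W. Wollner, *An optimal control problem governed by a regularized phase-field fracture propagation model. Part II: The regularization limit*, SIAM J. Control Optim., 57 (2019), pp. 1672–1690.

[18] M. Rakovsky, *Critical points of the one dimensional Ambrosio–Tortorelli functional with an obstacle condition*, arXiv:2411.02260.

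[19] R. Temam, *Mathematical Problems in Plasticity*, Gauthier-Villars, Paris, 1985.

[20] *Ambrosio–Tortorelli approximation of quasi-static crack evolution in planar linearized elasticity*, preprint, arXiv:2612.22479, 2026.
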